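# An Inductive Proof of Embodied Universal Approximation for Finite Sensorimotor Loops

Claude

*Autonomous unpublished manuscript*

**Abstract**

I give a short proof of a theorem of Ay on sensorimotor loops with finite state sets. Suppose that the transition probabilities of the world, as functions of the action, span a space of dimension at most $d$. The theorem says that exponential policies whose features are the first $2d$ powers of any injective real function of the action, with free parameters for each controller state, generate in their closure every possible behaviour. The proof removes one action at a time and needs neither polynomial interpolation nor entropy minimisation. For binary actuators, the same step yields the logarithmic bound on the interaction order, previously obtained from a theorem of Kahle.

**Keywords:** sensorimotor loop, embodied universal approximation, cheap design, exponential family, sparse distribution

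**Contents**

1 Introduction · 2 The Finite Sensorimotor Loop · 3 Cheap Approximation by Induction · 4 Conclusions · 5 Appendix

## 1 Introduction

An agent acts on its environment through a body, and many different control signals end up having the same effect. A brain therefore does not need to realise every policy in order to realise every behaviour. This is one reading of the principle of cheap design [12]. Ay [2] and Montúfar, Ghazi-Zahedi and Ay [10] made it precise through the notion of embodied universal approximation.

For finite state sets, Ay constructed four policy models with this property. The central result, Proposition 3 of [2] together with its Corollary 4, concerns a model that knows nothing about the world except a bound $d$ on its dimension. Its features are the first $2d$ powers of an arbitrary injective real function on the actuator states.

The proof in [2], which builds on Matúš and Ay [8], first imports from [1] a bound on the supports of entropy minimisers. It then constructs two polynomials, one that is non-negative and vanishes exactly on a given support, and one that interpolates the logarithms of the probabilities there. Finally, it combines them and passes to the limit. One can instead invoke the general description of closures of exponential families, but the proof of that description constructs the same two objects [13, Theorem 4].

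In this article, I replace the two constructions by one induction on the size of the support. Its step consists of dividing by a single probability and taking a root, and its base case is the zero function. Carathéodory's classical argument takes the place of the entropy minimisers. For binary actuators, the same step also proves the bound on the interaction order, for which [2] relies on Kahle's theorem [6]. The results themselves are known, and my contribution consists of these two inductions, which I have not seen elsewhere. All proofs are given in full, and the references serve only for credit and comparison.

Section 2 recalls the model and reduces the problem to distributions with small support. Section 3 derives the main result and then treats the other three models of [2]. The formal inductions are in the Appendix. The main result, Proposition 4, depends only on Lemmas 2 and 3.

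## 2 The Finite Sensorimotor Loop

### 2.1 Mechanisms, Behaviours, and Policy Models

The setting is that of [2, Section 4]. Let $\mathscr W$, $\mathscr S$, $\mathscr C$, and $\mathscr A$ be the non-empty finite sets of world, sensor, controller, and actuator states. We write $\Delta_{\mathscr Y}$ for the set of distributions on $\mathscr Y$ and $\Delta_{\mathscr Y}^{\mathscr X}$ for the set of Markov kernels from $\mathscr X$ to $\mathscr Y$. The embodiment is a pair $\sigma=(\alpha,\beta)$, consisting of a world mechanism $\alpha\in\Delta_{\mathscr W}^{\mathscr W\times\mathscr A}$ and a sensor $\beta\in\Delta_{\mathscr S}^{\mathscr W}$. The agent contributes a policy $\pi\in\Delta_{\mathscr A}^{\mathscr C}$ and a controller dynamics $\varphi\in\Delta_{\mathscr C}^{\mathscr C\times\mathscr S}$. Together, they define a Markov chain with transition kernel

$$
\mathbb P(w,c;w',c')=\Big(\sum_a \pi(c;a)\,\alpha(w,a;w')\Big)\Big(\sum_s\beta(w';s)\,\varphi(c,s;c')\Big). \tag{1}
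$$

The *behaviour* $\psi_\sigma(\pi,\varphi)$ is the law of the world process $w^1,w^2,\dots$, as a function of the initial state $(w^0,c^0)$.

**Definition 1.** A policy model $\mathcal M\subseteq\Delta_{\mathscr A}^{\mathscr C}$ is an *embodied universal approximator* for a set $\Sigma$ of embodiments if

$$
\psi_\sigma\big(\overline{\mathcal M}\times\Delta_{\mathscr C}^{\mathscr C\times\mathscr S}\big)=\psi_\sigma\big(\Delta_{\mathscr A}^{\mathscr C}\times\Delta_{\mathscr C}^{\mathscr C\times\mathscr S}\big)\qquad\text{for all }\sigma\in\Sigma,
$$

where the bar denotes the Euclidean closure.

Let $V_\alpha\subseteq\mathbb R^{\mathscr A}$ be the span of the functions $a\mapsto\alpha(w,a;w')$, $w,w'\in\mathscr W$, and let $d_\alpha$ be its dimension. Summing over $w'$ shows that $V_\alpha$ contains the constants. For a world mechanism $\alpha$ and an integer $d\ge1$, we consider the sets

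$$
\Sigma_\alpha:=\{(\alpha,\beta):\beta\in\Delta_{\mathscr S}^{\mathscr W}\},\qquad \Sigma_d:=\bigcup_{\alpha:\,d_\alpha\le d}\Sigma_\alpha .
$$

Each model below comes from a set $G$ of positive functions on $\mathscr A$. It consists of the policies

$$
\pi(c;a)=\frac{g_c(a)}{\sum_{a'}g_c(a')},\qquad g_c\in G\ \text{ chosen freely for each } c\in\mathscr C,
$$

and we denote it by $\mathcal M(G)$.

### 2.2 From Policies to Sparse Distributions

Call two distributions on $\mathscr A$ *equivalent* if their difference is orthogonal to $V_\alpha$. Replacing each $\pi(c;\cdot)$ by an equivalent distribution leaves (1), and hence the behaviour, unchanged. Moreover, if functions in $G$ converge to a distribution, then their sums converge to one, so that their normalisations have the same limit. Applying both observations to each $c$ gives a criterion:

> $(*)$ If every distribution is equivalent to a distribution in $\overline G$, then $\mathcal M(G)$ is an embodied universal approximator for $\Sigma_\alpha$.

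Now comes Carathéodory's argument. In a given equivalence class, choose a distribution $\nu$ whose support $S$ has the least cardinality, and suppose that $|S|>d_\alpha$. Orthogonality to $V_\alpha$ amounts to $d_\alpha$ linear conditions, so some $u\neq0$ vanishes outside $S$ and is orthogonal to $V_\alpha$. The values of $u$ sum to zero, so one of them is negative. For the largest $t$ with $\nu+tu\ge0$, the function $\nu+tu$ is an equivalent distribution with smaller support, a contradiction. Thus $|S|\le d_\alpha$, and $(*)$ yields the following reduction, versions of which are used in [2] and [10, Lemma 1].

**Lemma 2.** *If $\overline G$ contains every distribution with at most $d$ non-zero values, then $\mathcal M(G)$ is an embodied universal approximator for $\Sigma_d$.*

## 3 Cheap Approximation by Induction

### 3.1 Removing One Action at a Time

Let $f:\mathscr A\to\mathbb R$ be injective. How can we approximate a non-negative function $\mu$ by $e^{p(f)}$, with a polynomial $p$ of low degree? Pick a state $b$ with $\mu(b)>0$ and try

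$$
p(f)=\ln\mu(b)+\big(f-f(b)\big)^2\,q(f). \tag{2}
$$

The value at $b$ is correct whatever $q$ is, so we are free to ask that $e^{q(f)}$ tend to zero there. What remains is a problem of the same kind for $q$, with one non-zero value fewer. The new target need not sum to one, which is why the following lemma is stated for all non-negative functions.

**Lemma 3.** *Let $f:\mathscr A\to\mathbb R$ be injective and $k\ge0$ an integer. Every function $\mu:\mathscr A\to[0,\infty)$ with at most $k$ non-zero values is a limit of functions $e^{p(f)}$, where $p$ is a real polynomial of degree at most $2k$.*

The induction is written out in the Appendix. Its ingredients are old. Squared linear factors underlie the neighbourliness of cyclic polytopes [4], and their use for approximating a point mass goes back to [8] (see [13, Example 23]). Subtracting a value and dividing by a factor that vanishes there is the step of Newton's divided differences. The simplification comes from applying that step to the zeros and the non-zero values of $\mu$ together.

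Now take $G=\{e^{p(f)}:\deg p\le 2d\}$. The constant term of $p$ cancels upon normalisation, so Lemmas 2 and 3 give the main result.

**Proposition 4.** *For every integer $d\ge1$ and every injective function $f$ from the finite set $\mathscr A$ to $\mathbb R$, the policies*

$$
\pi_\theta(c;a)=\frac{\exp\big(\sum_{k=1}^{2d}\theta_k(c)\,f(a)^k\big)}{\sum_{a'}\exp\big(\sum_{k=1}^{2d}\theta_k(c)\,f(a')^k\big)},\qquad \theta_k(c)\in\mathbb R,
$$

*form an embodied universal approximator for $\Sigma_d$.*

With $d=d_\alpha$, this is Corollary 4 of [2]. It contains Proposition 3 of [2], because $\Sigma_\alpha\subseteq\Sigma_{d_\alpha}$.

### 3.2 From Single Actions to Half Cubes

Assume now that there are $n$ binary actuators, so that $\mathscr A=\{-1,+1\}^n$. The *$k$-interaction model* is $\mathcal M(G)$, where $G$ consists of the functions $e^p$ with $p$ a real polynomial of degree at most $k$ in $a_1,\dots,a_n$. Since $a_i^2=1$, these polynomials are the linear combinations of the products $\prod_{i\in N}a_i$ with $|N|\le k$.

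The quadratic factor in (2) is non-negative and vanishes at one state. On the cube, the linear factor $(1-a_n)/2$ is non-negative and vanishes on half of the states. Using it in place of the quadratic, we can dispose of at least half of the support at the cost of one degree.

**Lemma 5.** *Let $n,k\ge0$ be integers. Every function $\mu:\{-1,+1\}^n\to[0,\infty)$ with fewer than $2^k$ non-zero values is a limit of functions $e^p$, where $p$ is a real polynomial of degree at most $k$.*

For distributions, this is the binary $k$-interaction case of Kahle's theorem [6, Theorem 13]. His proof bounds the supports of the vectors with vanishing marginals by means of a character basis, and then applies the toric description of the closure from [5]. The induction in the Appendix needs neither step. Passing to the smaller half of the cube is a familiar device in the theory of Boolean functions, where O'Donnell and Servedio [11] obtained the analogous degree bound for representing the sign of a sparse function.

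Lemmas 2 and 5 give Proposition 5 of [2].

**Proposition 6.** *For $\mathscr A=\{-1,+1\}^n$ and $k=\lceil\log_2(d+1)\rceil$, the $k$-interaction model is an embodied universal approximator for $\Sigma_d$.*

### 3.3 The Two Remaining Models

For completeness, I include the other two models of [2]. Their short proofs follow known lines.

The *controlled restricted Boltzmann machine* with $m$ hidden nodes is $\mathcal M(G)$, where $G$ consists of the functions

$$
\sum_{h\in\{-1,+1\}^m}\exp\Big(\ell_0+\sum_{i=1}^m h_i\,\ell_i\Big)=e^{\ell_0}\prod_{i=1}^m\big(e^{\ell_i}+e^{-\ell_i}\big) \tag{3}
$$

with affine functions $\ell_0,\dots,\ell_m$ of $a\in\{-1,+1\}^n$. Following Le Roux and Bengio [7] (see [9] for refinements), one assigns a hidden node to each state in the support. The case $m=d+1$ of the resulting statement is Proposition 6 of [2].

**Proposition 7.** *For $\mathscr A=\{-1,+1\}^n$ and $m\ge d$, the controlled restricted Boltzmann machine with $m$ hidden nodes is an embodied universal approximator for $\Sigma_d$.*

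Finally, let $\mathscr A$ be any finite set again. The maximum entropy model of [2, Proposition 2] has $d_\alpha-1$ features which, together with the constants, span $V_\alpha$. It is handled by the usual convexity argument for exponential families [3].

**Proposition 8.** *The model $\mathcal M(\{e^v:v\in V_\alpha\})$ is an embodied universal approximator for $\Sigma_\alpha$.*

## 4 Conclusions

Two elementary facts account for Ay's theorem. The world cannot distinguish a distribution of actions from a suitable one with at most $d$ actions, and each of these actions costs two degrees of the polynomial. With binary actuators, one degree pays for half of the remaining actions, which explains the logarithmic order of interaction.

The scope is the same as in [2]. The state sets are finite, behaviours are attained in the closure of the model, and the parameters depend freely on the controller state. I have not addressed architectures that share parameters between controller states, such as those studied in [10].

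## 5 Appendix

*Proof.* **(Lemma 3)** We use induction on $k$. If $\mu=0$, which covers $k=0$, take constant polynomials tending to $-\infty$. Otherwise, choose $b$ with $\mu(b)>0$. The function $D:=(f-f(b))^2$ vanishes at $b$ and is positive elsewhere. Put

$$
\nu(b):=0,\qquad \nu(a):=\big(\mu(a)/\mu(b)\big)^{1/D(a)}\quad\text{for } a\ne b .
$$

Then $\nu$ has at most $k-1$ non-zero values, so $e^{q_j(f)}\to\nu$ for some polynomials $q_j$ of degree at most $2k-2$. The function

$$
\exp\big(\ln\mu(b)+D\,q_j(f)\big)
$$

equals $\mu(b)$ at $b$ and tends to $\mu(b)\,\nu(a)^{D(a)}=\mu(a)$ at every $a\neq b$. Its exponent is a polynomial in $f$ of degree at most $2k$. $\square$

*Proof.* **(Lemma 5)** We use induction on $n$, for all $k$ at once. If $\mu=0$ or $n=0$, constant polynomials suffice. Otherwise $k\ge1$, and one of the two halves $a_n=\pm1$ contains fewer than $2^{k-1}$ points of the support. By symmetry, let it be the half $a_n=-1$. Write $a=(x,a_n)$ and let $\varepsilon>0$.

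By induction, there is a polynomial $p(x)$ of degree at most $k$ with

$$
|e^{p(x)}-\mu(x,+1)|<\varepsilon\qquad\text{for all }x .
$$

Fix this $p$. The function $x\mapsto\mu(x,-1)\,e^{-p(x)}$ has fewer than $2^{k-1}$ non-zero values. Approximating it closely enough, again by induction, we obtain a polynomial $q(x)$ of degree at most $k-1$ with

$$
|e^{p(x)+q(x)}-\mu(x,-1)|<\varepsilon\qquad\text{for all }x .
$$

The polynomial $p(x)+\tfrac12(1-a_n)\,q(x)$ has degree at most $k$, and its exponential is within $\varepsilon$ of $\mu$ on both halves. $\square$

*Proof.* **(Proposition 7)** Let $\mu$ be a distribution with support $\{b_1,\dots,b_r\}$, where $r\le d\le m$. The Hamming distance $H(a,b_i)$ is an affine function of $a$. For $\varepsilon,\lambda>0$, put

$$
2\ell_i:=\ln\frac{\mu(b_i)}{\varepsilon}-\lambda H(\cdot,b_i)\quad(1\le i\le r),\qquad \ell_i:=0\quad(i>r),
$$

and $\ell_0:=\ln(2^{r-m}\varepsilon)+\sum_{i=1}^m\ell_i$. Then (3) becomes

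$$
\varepsilon\prod_{i=1}^r\Big(1+\frac{\mu(b_i)}{\varepsilon}\,e^{-\lambda H(a,b_i)}\Big),
$$

which tends to $\varepsilon+\mu(a)$ as $\lambda\to\infty$. Letting $\varepsilon\to0$ gives $\mu\in\overline G$, and Lemma 2 applies. $\square$

*Proof.* **(Proposition 8)** Let $\mu$ be a strictly positive distribution, and consider

$$
F(v):=\sum_a\big(e^{v(a)}-\mu(a)\,v(a)\big),\qquad v\in V_\alpha .
$$

Each summand is bounded below and tends to infinity as $|v(a)|\to\infty$, so $F$ has a minimiser $v$. The derivative of $F$ along $V_\alpha$ vanishes there, which says that $e^v-\mu$ is orthogonal to $V_\alpha$. Since $V_\alpha$ contains the constants, $e^v$ is a distribution, and it is equivalent to $\mu$.

An arbitrary distribution $\mu$ is a limit of strictly positive ones. By compactness of $\Delta_{\mathscr A}$, the corresponding distributions $e^v$ have a convergent subsequence, and its limit is equivalent to $\mu$. Now apply $(*)$. $\square$

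## References

[1] N. Ay, An Information-Geometric Approach to a Theory of Pragmatic Structuring, The Annals of Probability 30 (1) (2002) 416–436

[2] N. Ay, Geometric Design Principles for Brains of Embodied Agents, KI – Künstliche Intelligenz 29 (4) (2015) 389–399. Statement numbers refer to the Santa Fe Institute preprint of February 21, 2015.

[3] O. Barndorff-Nielsen, Information and Exponential Families in Statistical Theory, Wiley, New York, 1978

[4] D. Gale, Neighborly and cyclic polytopes, Proceedings of Symposia in Pure Mathematics 7, American Mathematical Society (1963) 225–232

[5] D. Geiger, C. Meek, B. Sturmfels, On the toric algebra of graphical models, The Annals of Statistics 34 (3) (2006) 1463–1492

[6] T. Kahle, Neighborliness of Marginal Polytopes, Contributions to Algebra and Geometry 51 (1) (2010) 45–56, arXiv:0809.0786

[7] N. Le Roux, Y. Bengio, Representational power of restricted Boltzmann machines and deep belief networks, Neural Computation 20 (6) (2008) 1631–1649

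[8] F. Matúš, N. Ay, On maximization of the information divergence from an exponential family, Proceedings of WUPES'03, University of Economics Prague (2003) 199–204

[9] G. Montúfar, N. Ay, Refinements of Universal Approximation Results for Deep Belief Networks and Restricted Boltzmann Machines, Neural Computation 23 (5) (2011) 1306–1319

[10] G. Montúfar, K. Ghazi-Zahedi, N. Ay, A Theory of Cheap Control in Embodied Systems, arXiv:1407.6836

[11] R. O'Donnell, R. A. Servedio, Extremal properties of polynomial threshold functions, Journal of Computer and System Sciences 74 (3) (2008) 298–312

[12] R. Pfeifer, J. C. Bongard, How the Body Shapes the Way We Think: A New View of Intelligence, MIT Press, Cambridge, MA, 2006

[13] J. Rauh, T. Kahle, N. Ay, Support Sets in Exponential Families and Oriented Matroid Theory, International Journal of Approximate Reasoning 52 (5) (2011) 613–626, arXiv:0906.5462
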